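# The Exact Price of Using the Observed Data as the Support of a Normal Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convenient way to fit a multivariate normal mixture is to allow only the observed data vectors as component means. We determine how much loglikelihood this can cost relative to the nonparametric maximum likelihood estimator. In every dimension $p$, the worst-case loss per observation is exactly $\max_{u\ge0}\{u/2-\log E\,e^{uT}\}$, where $T$ is a coordinate of a uniform point on the unit sphere. The result rests on a sharp maximum principle, which gives the best constant comparing the peak of a Gaussian kernel density estimate with its largest value at the data. The only extremal distribution is uniform on a sphere of a specific radius. The proof uses a new moment inequality for random vectors of unequal lengths, derived from spherical harmonics and complete Bernstein functions. We also find the exact loss when the covariance matrix is inflated by a sieve parameter. Finally, we show that refining the fit by the EM algorithm improves the worst case by at most one dimension.

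## 1 Introduction

Computing the nonparametric maximum likelihood estimator (NPMLE) of a mixing distribution requires a search over a continuous parameter space. In practice this space is replaced by a finite support set. A regular grid becomes too large as the dimension grows, whereas the observed data supply a support set that is no larger than the sample.

Pilla, Bartolucci and Lindsay (2006), henceforth PBL, build their multivariate procedure on this choice. Step 1 of their Algorithm 1 finds the best mixing probabilities on the support set by the Penalized Dual method. Step 2 lets the support vectors move, using the EM algorithm. On the evidence of a simulation, their Section 6.3 recommends the observed data as the support set, and they report that the two steps come close to the global maximum.

We ask for the exact guarantee behind this procedure. How far below the global maximum can it stop, and which data are least favorable? Data on a sphere are natural candidates, because the best component mean may be the center, where nothing is observed. The difficulty is to exclude every other configuration. In particular, one must exclude irregular configurations whose points lie at different distances from the center.

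### 1.1 Statistical Framework

Let $y_1,\dots,y_d\in\mathbb R^p$ be the distinct observations, with multiplicities $n_i$ and $n=\sum_in_i$. The components have covariance matrix $\delta\Sigma$, where $\Sigma$ is fixed and positive definite and $\delta>0$ is the sieve parameter of PBL. A linear change of coordinates leaves loglikelihood differences unchanged, so we take $\Sigma=I$. For a mixing measure $Q$, write
$$
f_\theta(y;\delta)=(2\pi\delta)^{-p/2}e^{-|y-\theta|^2/(2\delta)},\qquad
g_Q(y;\delta)=\int f_\theta(y;\delta)\,dQ(\theta),
$$
and $l(Q;\delta)=\sum_in_i\log g_Q(y_i;\delta)$. Let $\mathcal G$ be the set of probability measures on $\mathbb R^p$, and let $\mathcal G_y$ consist of those supported on $\{y_1,\dots,y_d\}$. A maximizer of $l$ over $\mathcal G_y$ will be called a *data-supported estimator*.

**Definition 1 (Loss per observation).** The loss of the data-supported estimator with sieve parameter $\delta$ is
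$$
\Delta_\delta=\frac1n\Big\{\sup_{Q\in\mathcal G}l(Q;1)-\max_{Q\in\mathcal G_y}l(Q;\delta)\Big\}.
$$
The principal case is $\delta=1$, in which both fits use the same components.

Let $T$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^p$. For $p=1$, this means $T=\pm1$ with equal probabilities. With $\nu=p/2-1$ and $I_\nu$ the modified Bessel function, define
$$
\Phi_p(b)=E\,e^{bT}=\Gamma(\nu+1)(2/b)^\nu I_\nu(b),\qquad
J_p(\rho)=\sup_{u\ge0}\{\rho u-\log\Phi_p(u)\}. \tag{1}
$$
The function $\log\Phi_p$ is strictly convex, and its derivative increases from $0$ to $1$ on $[0,\infty)$. Hence $J_p(\rho)=0$ for $\rho\le0$. For $0<\rho<1$, we have $J_p(\rho)>0$, and the supremum is attained only at the positive root $u_p(\rho)$ of $I_{\nu+1}(u)/I_\nu(u)=\rho$.

### 1.2 Main Results

1. In Section 2, we use the dual problem to reduce the question to a maximum principle for sums of normal densities.

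2. In Section 3, we prove a moment inequality for which every centered sphere gives equality (Theorem 2). It yields the sharp maximum principle and all its cases of equality (Theorem 4).

3. Section 4 contains the main result (Theorem 5). For every $p\ge1$ and $\delta\ge1$,
$$
\sup_{\text{data}}\Delta_\delta=\frac p2\log\delta+J_p\Big(1-\frac\delta2\Big).
$$
In particular, $\sup\Delta_1=J_p(1/2)$.

4. Section 5 treats the algorithms of PBL. The Penalized Dual estimator with penalty $\gamma$ loses at most $J_p(1/2)+\gamma^{-1}\log d$ per observation. For $p\ge2$ and fixed $\Sigma$, the worst-case loss after both steps of Algorithm 1 lies between $J_{p-1}(1/2)$ and $J_p(1/2)$.

Section 6 discusses what remains open. The proofs are collected in the Appendix.

### 1.3 Relevant Literature

The gradient characterization and the dual problem are due to Lindsay (1983). The data-supported estimator was also proposed, as a method of exemplar-based clustering, by Lashkari and Golland (2007). Jiang and Zhang (2009) and Soloff, Guntuboyina and Sen (2021) bound the loss caused by a fine grid. Their bounds require the support set to cover the relevant region, which the observed data need not do. For Laplace components on the line, Xiong, Ju and Rao (2026) show that the observations, projected onto the parameter interval, already support the NPMLE. Lee et al. (2019) study the related computational problem of finding the peak of a Gaussian kernel density estimate.

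In potential theory, Ugaheri (1950) showed that the potential of a radially decreasing kernel is bounded everywhere by a dimensional constant times its supremum on the support of the measure. The usual covering proof gives a constant exponential in $p$, and hence a loss of order $p$. Our contribution is the exact constant for the normal kernel, together with the extremal measures. We have not found either in the literature.

For vectors of equal length, Theorem 2 follows from Schoenberg's (1942) theory of positive definite functions on spheres, as do the moment inequalities of Sidelnikov (1974). Unequal lengths require a new argument. Its first step is a Bessel analogue of Uchiyama's (2003) theorem that inverses of orthogonal polynomials are operator monotone. Treating Bessel quotients as Stieltjes transforms is classical; see Ismail and Kelker (1979).

## 2 The Dual Problem: Bounds on the Loss

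For a finite measure $\mu$, define the *constraint function*
$$
P_\mu(\theta;\delta)=\int f_\theta(y;\delta)\,d\mu(y).
$$
When $\mu$ has masses $w_i$ at the points $y_i$, we write $P_w$. The dual of the full mixture problem requires $P_w\le1$ everywhere. The dual of the data-supported problem requires this only at the observations. The following standard bounds connect the two.

**Proposition 1.** (a) Let $g_1,\dots,g_d>0$ and $w_i=n_i/(ng_i)$. For all $Q\in\mathcal G$ and $\delta>0$,
$$
\frac1n\Big\{l(Q;\delta)-\sum_in_i\log g_i\Big\}\le\log\int P_w(\theta;\delta)\,dQ(\theta). \tag{2}
$$

(b) If the $g_i$ are the fitted values of a data-supported estimator with sieve parameter $\delta$, then $\max_jP_w(y_j;\delta)\le1$ and $\Delta_\delta\le\log\sup_\theta P_w(\theta;1)$.

(c) If $g_i=f_0(y_i;1)$, then $\Delta_\delta\ge-\log\max_jP_w(y_j;\delta)$.

We therefore need to know how high a constraint function can rise when it is at most one at its own centers.

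## 3 An Extremal Property of the Sphere

### 3.1 A Moment Inequality

Let $\varphi(s)=e^s-1-s$. The linear term is removed because it will have expectation zero at a maximum of the constraint function.

**Theorem 2.** Let $X$ and $Y$ be independent with a common distribution $\lambda$, whose support is a compact subset of $\mathbb R^p\setminus\{0\}$. Then
$$
E\,\frac{\varphi(X^TY)}{\Phi_p(|X|^2)-1}\ \ge\ 1. \tag{3}
$$
If $\lambda$ is concentrated on a sphere centered at the origin, equality holds if and only if $\lambda$ is uniform on that sphere.

The idea is to give each pair of vectors a common squared length $b$. Symmetrizing (3) suggests the choice
$$
\frac1{\Phi_p(b)-1}=\frac12\Big\{\frac1{\Phi_p(|X|^2)-1}+\frac1{\Phi_p(|Y|^2)-1}\Big\}. \tag{4}
$$
We show that this replacement can only decrease the symmetrized integrand. If $t$ is the cosine of the angle between the two vectors, the new integrand has the expansion
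$$
\frac{\varphi(bt)}{\Phi_p(b)-1}=1+\sum_{\ell\ge1}\kappa_\ell(b)\,Z_\ell(t), \tag{5}
$$
where $Z_\ell$ is the zonal harmonic of degree $\ell$ (Appendix A.2). The constant term is exactly the bound in (3).

Since $b$ varies from pair to pair, positivity of the coefficients $\kappa_\ell$ does not finish the argument. We need each $\kappa_\ell(b)$ to be a positive semidefinite kernel in the two lengths. This follows from the next lemma. Complete Bernstein functions are defined in Appendix A.1.

**Lemma 3.** Regard $b>0$ as a function of $v=\Phi_p(b)-1$. Then $b^2$ is a complete Bernstein function of $v$. Each $\kappa_\ell(b)$, $\ell\ge1$, is a finite product of positive complete Bernstein functions of $v$.

### 3.2 The Sharp Maximum Principle

**Theorem 4.** Let $\mu$ be a nonzero finite measure on $\mathbb R^p$ with compact support. Let $\delta\ge1$ and $\rho=1-\delta/2$. Then
$$
\sup_{\theta\in\mathbb R^p}P_\mu(\theta;1)\ \le\ \delta^{p/2}e^{J_p(\rho)}\max_{y\in\operatorname{supp}\mu}P_\mu(y;\delta). \tag{6}
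$$
For $1\le\delta<2$, equality holds if and only if $\mu$ is a multiple of the uniform distribution on a sphere of squared radius $\delta u_p(\rho)$.

*Remark 1.* Take $\delta=1$ and rescale. The peak of a Gaussian kernel density estimate is then at most $e^{J_p(1/2)}$ times its largest value at a data point. This holds for every sample size, every bandwidth matrix and all nonnegative weights. On the line, the constant is $3^{3/4}/2\approx1.140$.

## 4 Worst-Case Loss of the Data-Supported Estimator

### 4.1 The Exact Value

**Theorem 5.** Let $p\ge1$, $\delta\ge1$ and $\rho=1-\delta/2$. The supremum of $\Delta_\delta$ over all finite data sets in $\mathbb R^p$ is
$$
\frac p2\log\delta+J_p(\rho). \tag{7}
$$
If $\delta<2$ and the observations are independent and uniform on a sphere of squared radius $\delta u_p(\rho)$, then $\Delta_\delta$ converges to (7) almost surely. If also $p\ge2$, no finite data set attains the supremum.

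**Corollary 6.** As $p\to\infty$, we have $u_p(1/2)/p\to2/3$ and
$$
\sup_{\text{data}}\Delta_1=J_p(1/2)=\frac p2\log\frac43-\frac12\log\frac{16}{15}+o(1). \tag{8}
$$

Table 1 gives rounded values in low dimensions.

*Table 1: Least favorable squared radius and worst-case loss for $\delta=1$.*

| $p$ | $u_p(1/2)$ | $J_p(1/2)$ | Approximation (8) |
|---|---|---|---|
| 1 | 0.549 | 0.131 | 0.112 |
| 2 | 1.159 | 0.268 | 0.255 |
| 3 | 1.797 | 0.409 | 0.399 |
| 4 | 2.447 | 0.550 | 0.543 |

*Remark 2.* In the least favorable case, the component covariance matrix is $p/u_p(1/2)$ times the population covariance matrix of the data. This ratio is about $1.82$ for $p=1$ and tends to $3/2$. PBL use multiples of the sample covariance matrix between $0.2$ and $5$ in their comparisons, so the worst case occurs at an ordinary amount of smoothing.

### 4.2 Role of the Sieve Parameter

The two terms of (7) have separate meanings. For $\delta\ge1$, we have $f_\theta(y;\delta)\ge\delta^{-p/2}f_\theta(y;1)$. Inflating the covariance matrix therefore costs the unrestricted NPMLE at most $(p/2)\log\delta$ per observation, and a single observation attains this cost.

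The term $J_p(1-\delta/2)$ is what the restriction of the support adds to the worst case. It decreases with $\delta$ and vanishes exactly when $\delta\ge2$.

### 4.3 Few Distinct Observations

When $d\le p+1$, the role of the sphere is taken by the regular simplex. This configuration is familiar from examples of normal mixtures with extra modes (Edelsbrunner, Fasy and Rote, 2013).

**Proposition 7.** For data with $d\ge2$ distinct vectors, in any dimension,
$$
\Delta_1\le\frac{d+1}{2d}\log(d+1)-\log2.
$$
If $d\le p+1$, equality holds for one observation at each vertex of a regular simplex with squared circumradius $(1-1/d)\log(d+1)$.

## 5 Guarantees for the Algorithms

### 5.1 The Penalized Dual Estimator

With the observed data as the support set and penalty $\gamma\ge1$, the Penalized Dual method maximizes
$$
\sum_i\frac{n_i}n\log w_i-\frac1\gamma\sum_jP_w(y_j;1)^\gamma \tag{9}
$$
over positive vectors $w$. Its estimator $Q^\star_\gamma$ puts mass $P_w(y_j;1)^\gamma$ at $y_j$, with $w$ the maximizer. PBL compare this estimator with the maximum on the chosen support set. Theorem 4 allows a comparison with the global maximum.

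**Corollary 8.** For every data set and every $\gamma\ge1$,
$$
\frac1n\Big\{\sup_{Q\in\mathcal G}l(Q;1)-l(Q^\star_\gamma;1)\Big\}\le J_p(1/2)+\frac{\log d}\gamma .
$$

### 5.2 Refinement by the EM Algorithm

We consider Algorithm 1 in the following form. Step 1 returns an exact data-supported estimator with $\delta=1$. Step 2 runs any number of EM iterations on the masses and means, with $\Sigma$ fixed.

One might expect Step 2 to remove most of the loss, since it can move support vectors into a region without data. In the worst case it does not.

**Theorem 9.** Let $p\ge2$. The worst-case loss per observation of Algorithm 1, relative to the NPMLE, lies between $J_{p-1}(1/2)$ and $J_p(1/2)$.

By (8), the width of this interval tends to $\frac12\log\frac43\approx0.144$, while both endpoints grow linearly in $p$. The lower bound uses two parallel spheres and one observation midway between them. Step 1 puts all of its mass on that observation, and Step 2 leaves it there.

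## 6 Discussion

Using the observed data as the support of a normal mixture has worst-case cost exactly $J_p(1/2)$ per observation. The bound needs no sampling assumption and does not depend on the sample size, the range of the data or the covariance matrix. Theorem 9 shows that a substantially better guarantee requires more than moving the selected support vectors by EM. For example, an algorithm could add support vectors where the gradient inequality fails.

Several questions remain. Our proof of (7) uses $\delta\ge1$. For $\delta<1$, the nesting of normal mixture models (PBL, Theorem 9) gives $\Delta_\delta\le J_p(1/2)$, but we have not found the exact supremum. We have not closed the gap in Theorem 9 or determined the worst case for fixed $d>p+1$. All our comparisons also keep $\Sigma$ fixed, whereas PBL re-estimate it in Step 2 of their experiments.

## Appendix: Technical Derivations

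### A.1 Complete Bernstein Functions

The class $\mathcal B$ of *complete Bernstein functions* consists of the functions on $(0,\infty)$ of the form
$$
f(v)=\beta_0+\beta_1v+\int_{(0,\infty)}\frac v{v+\tau}\,\sigma(d\tau), \tag{A.1}
$$
where $\beta_0,\beta_1\ge0$ and $\sigma$ is a positive measure with $\int(1+\tau)^{-1}\sigma(d\tau)<\infty$. The *Stieltjes functions* form the class $\mathcal S=\{f(v)/v:f\in\mathcal B\}$.

We use three standard facts (Schilling, Song and Vondraček, 2012, Chapters 6 and 7).

- **(B1)** A nonnegative function belongs to $\mathcal B$ if and only if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane.
- **(B2)** $\mathcal B$ is a convex cone, closed under composition and under finite pointwise limits.
- **(B3)** If $f\in\mathcal B$ is not identically zero, then $1/f\in\mathcal S$.

Thus $\mathcal S$ is also a convex cone closed under finite pointwise limits. Its members have nonpositive imaginary part on the upper half-plane. We record three consequences.

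- **(B4)** If $S\in\mathcal S$ and $S\le c$ for a constant $c$, then $c-S$ and $\int_0^vS(s)\,ds$ belong to $\mathcal B$. The first claim follows from (B1). For the second, write the integral as $\int_0^1vS(sv)\,ds$ and apply (B2) to Riemann sums.
- **(B5)** If $f\in\mathcal B$, then so are $\sqrt f$, $f(1+v)-f(1)$ and $\int_0^1sf(sv)\,ds$, by (B1) and (B2).
- **(B6)** If $f$ is a finite product of members of $\mathcal B$, then $f(1/a)=\int_{[0,\infty)}e^{-a\xi}\eta(d\xi)$ for $a>0$, with $\eta$ a positive measure. Indeed, $1$, $1/a$ and $1/(1+\tau a)$ have this form. Now use (A.1) and convolution.

### A.2 Bessel Functions and Spherical Harmonics

For $q>-1$, let $j_{q,1}<j_{q,2}<\cdots$ be the positive zeros of the Bessel function of the first kind of order $q$. The following facts are classical (Watson, 1944, Chapters III and XV). With $z=b^2$,
$$
F_q(z):=\Gamma(q+1)(2/b)^qI_q(b)=\prod_{k\ge1}\Big(1+\frac z{j_{q,k}^2}\Big)
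$$
is entire, and
$$
F_q'=\frac{F_{q+1}}{4(q+1)},\qquad j_{q,1}<j_{q+1,1},\qquad I_q(b)-I_{q+2}(b)=\frac{2(q+1)}bI_{q+1}(b). \tag{A.2}
$$
It follows that
$$
\frac{I_{q+2}(b)}{I_q(b)}=1-\frac{F_{q+1}(z)}{F_q(z)}=1-\sum_{k\ge1}\frac{4(q+1)}{z+j_{q,k}^2}. \tag{A.3}
$$
The left side is positive, so (B4) shows that (A.3) belongs to $\mathcal B$ as a function of $z$. Also, $\Phi_p(b)=F_\nu(b^2)$ satisfies
$$
\Phi_p'(b)=\frac bp\,\Phi_{p+2}(b),\qquad \Phi_p''(b)+\frac{p-1}b\,\Phi_p'(b)=\Phi_p(b). \tag{A.4}
$$

Let $\{H_{\ell m}\}_m$ be a real basis of the spherical harmonics of degree $\ell$, orthonormal for the uniform probability measure on the unit sphere. The zonal harmonic is given by the addition formula
$$
Z_\ell(\omega^T\omega')=\sum_mH_{\ell m}(\omega)H_{\ell m}(\omega'). \tag{A.5}
$$
We have $Z_0=1$, $Z_1(t)=pt$ and $|Z_\ell(t)|\le Z_\ell(1)$. Gegenbauer's expansion (Watson, 1944, Section 11.5) reads
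$$
e^{bt}=\Phi_p(b)\sum_{\ell\ge0}\frac{I_{\nu+\ell}(b)}{I_\nu(b)}Z_\ell(t).
$$
For $p=1$, only $t=\pm1$ occurs, $Z_\ell=0$ for $\ell\ge2$, and the expansion is $e^{bt}=\cosh b+t\sinh b$.

Subtracting $1+bt$ and dividing by $v=\Phi_p(b)-1$ gives (5), with the positive coefficients
$$
\kappa_1=\frac{\Phi_p'(b)-b/p}v,\qquad
\kappa_\ell=\frac{\Phi_p(b)}v\,\frac{I_{\nu+\ell}(b)}{I_\nu(b)}\quad(\ell\ge2). \tag{A.6}
$$
We take (A.6) as the definition of $\kappa_\ell$ for every $p\ge1$.

### A.3 Derivation of Lemma 3

Write $h=F_{\nu+1}(z)$, so that $h=\Phi_{p+2}(b)$ when $z=b^2$.

*Step 1: The inverse function.* By (A.2), $F_\nu'=h/(2p)>0$ on $[-j_{\nu,1}^2,\infty)$. Hence $V=F_\nu(z)$ maps this interval increasingly onto $[0,\infty)$. Put
$$
\zeta=z+j_{\nu,1}^2,\qquad \tau_k=j_{\nu+1,k}^2-j_{\nu,1}^2>0 .
$$
As functions of $V$, the pair $(\zeta,h)$ solves
$$
\frac{d\zeta}{dV}=\frac{2p}h,\qquad
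\frac{dh}{dV}=\sum_{k\ge1}\frac{2p}{\zeta+\tau_k},\qquad
\zeta(0)=0,\quad h(0)=h_0>0. \tag{A.7}
$$
Since $\sum_k\tau_k^{-1}<\infty$, the right sides are bounded and Lipschitz on the region $\{\zeta\ge0,\ h\ge h_0\}$. The Picard iterates started from the constant pair $(0,h_0)$ stay in this region. They therefore converge pointwise on $[0,\infty)$ to $(\zeta,h)$.

Suppose both coordinates of an iterate belong to $\mathcal B$. By (B3), the right sides of (A.7) evaluated at that iterate are bounded Stieltjes functions of $V$. By (B4), both coordinates of the next iterate belong to $\mathcal B$. Induction and (B2) show that $\zeta$ and $h$ belong to $\mathcal B$ as functions of $V$.

At $V=1$ we have $z=0$ and $h=1$. Setting $V=1+v$ and using (B5), we obtain
$$
z\in\mathcal B\quad\text{and}\quad h-1\in\mathcal B\qquad\text{as functions of }v. \tag{A.8}
$$
This proves the claim about $b^2$.

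We need one more consequence. By (B3), $1/h$ is a Stieltjes function of $V$, so $1/h=\beta+\int_{[0,\infty)}(V+\tau)^{-1}\sigma(d\tau)$ with $\sigma$ positive. Subtract this expression from its value at $V=1$, and rename $1+\tau$ as $\tau$. This gives
$$
H:=1-\frac1h=\int_{[1,\infty)}\frac v{v+\tau}\,\sigma_1(d\tau), \tag{A.9}
$$
where $\sigma_1$ is a positive measure. It is finite because $H\le1$.

*Step 2: Degree two.* Let $S=(h-1)/v$, which belongs to $\mathcal S$ by (A.8). Equations (A.3) and (A.6) give
$$
\kappa_2=\frac{\Phi_p(b)-h}v=1-S.
$$
Since $\kappa_2>0$, we have $S<1$. Therefore $\kappa_2\in\mathcal B$ by (B4).

*Step 3: Degree one.* Put $e_1=v\kappa_1=b(h-1)/p$ and $\alpha=(p-1)/p$. By (A.4),
$$
\frac{dv}{db}=\frac{bh}p,\qquad \frac{de_1}{db}=\Phi_p''(b)-\frac1p=v-\alpha(h-1).
$$
Consequently
$$
\frac{d(e_1^2)}{dv}=2vM(v),\qquad\text{where } M=H(1-\alpha S)\ge0.
$$
The identity $H(h-1)=(h-1)-H$ gives $HS=S-H/v$. With (A.9), this yields
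$$
M=\Big(1+\frac\alpha v\Big)H-\alpha S=\int_{[1,\infty)}\frac{v+\alpha}{v+\tau}\,\sigma_1(d\tau)-\alpha S .
$$
Both terms extend analytically to $\mathbb C\setminus(-\infty,0]$. The integral has nonnegative imaginary part on the upper half-plane because $\alpha<1\le\tau$. The same holds for $-\alpha S$. Hence $M\in\mathcal B$ by (B1).

Since $e_1=0$ at $v=0$, integration gives
$$
\kappa_1=\Big\{2\int_0^1sM(sv)\,ds\Big\}^{1/2}.
$$
Thus $\kappa_1\in\mathcal B$ by (B5).

*Step 4: Higher degrees.* Using (A.6) and $\Phi_p'=\Phi_pI_{\nu+1}/I_\nu$, we find
$$
\frac{\kappa_3}{\kappa_1}=\frac h{h-1}\,\frac{I_{\nu+3}(b)}{I_{\nu+1}(b)} .
$$
This is the coefficient $\kappa_2$ for dimension $p+2$. Steps 1 and 2, applied in that dimension, show that it is a complete Bernstein function of $h-1$. By (A.8) and composition, it is a complete Bernstein function of $v$.

For $\ell\ge2$, the ratio $\kappa_{\ell+2}/\kappa_\ell$ is (A.3) with $q=\nu+\ell$. It belongs to $\mathcal B$ as a function of $z$, and hence also as a function of $v$. Multiplying these ratios by $\kappa_2$, or by $\kappa_1\cdot(\kappa_3/\kappa_1)$, gives every remaining coefficient. ∎

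### A.4 Proofs

*Proof of Proposition 1.* Part (a) is Jensen's inequality:
$$
\sum_i\frac{n_i}n\log\frac{g_Q(y_i;\delta)}{g_i}\le\log\sum_iw_i\,g_Q(y_i;\delta).
$$
For (b), the derivative of $l(\cdot\,;\delta)/n$ at the estimator, in the direction of the point mass at $y_j$, equals $P_w(y_j;\delta)-1$. It is nonpositive by optimality. The bound on $\Delta_\delta$ is (2) with sieve parameter one. For (c), apply (2) to $Q\in\mathcal G_y$, and note that $\sum_in_i\log g_i$ is the loglikelihood of the point mass at the origin. ∎

*Proof of Theorem 2.* Let $A(x)=\{\Phi_p(|x|^2)-1\}^{-1}$ and $t=X^TY/(|X||Y|)$. Define $b$ by (4), so that $b$ corresponds to
$$
v=1/a,\qquad a=\{A(X)+A(Y)\}/2 .
$$

By Lemma 3 and (B6), $b^2=L(a)$, where $L$ is the Laplace transform of a positive measure. Also $L(A(x))=|x|^4$. The Cauchy–Schwarz inequality gives
$$
b^2\le\{L(A(X))\,L(A(Y))\}^{1/2}=|X|^2|Y|^2 .
$$
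For either sign of $t$, the function $s\mapsto\varphi(st)$ is nondecreasing on $[0,\infty)$. Hence $\varphi(X^TY)\ge\varphi(bt)$. By symmetry and (5),
$$
E\{A(X)\varphi(X^TY)\}=E\,\frac{\varphi(X^TY)}{\Phi_p(b)-1}\ \ge\ 1+\sum_{\ell\ge1}E\{\kappa_\ell(b)Z_\ell(t)\}. \tag{A.10}
$$
Termwise integration is valid because $b$ ranges over a compact subset of $(0,\infty)$ and the series (5) is dominated by its value at $t=1$.

Lemma 3 and (B6) also provide positive measures $\eta_\ell$ such that
$$
\kappa_\ell(b)=\int e^{-\xi A(X)/2}e^{-\xi A(Y)/2}\,\eta_\ell(d\xi).
$$
By (A.5) and independence,
$$
E\{\kappa_\ell(b)Z_\ell(t)\}=\sum_m\int\Big[E\big\{e^{-\xi A(X)/2}H_{\ell m}(X/|X|)\big\}\Big]^2\eta_\ell(d\xi)\ \ge\ 0 .
$$
This proves (3).

If $|X|$ is constant, then $b=|X|^2$ and (A.10) is an equality. Since every $\kappa_\ell(b)$ is positive, equality in (3) holds exactly when $EH_{\ell m}(X/|X|)=0$ for all $\ell\ge1$ and all $m$. The spherical harmonics span a dense subspace of the continuous functions on the sphere, so this condition characterizes the uniform distribution. ∎

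*Proof of Theorem 4.* The function $P_\mu(\cdot\,;1)$ is continuous and vanishes at infinity. Translate so that its maximum is at the origin. Let $\lambda$ be the distribution of $y/\sqrt\delta$ under the probability measure proportional to $e^{-|y|^2/2}\mu(dy)$. Let $X$ and $Y$ be independent with distribution $\lambda$. The gradient of $P_\mu(\cdot\,;1)$ vanishes at the origin, so $EY=0$.

Put $m(x)=e^{(\delta-1)|x|^2/2}$ and
$$
R(x)=\frac{\delta^{p/2}P_\mu(\sqrt\delta\,x;\delta)}{P_\mu(0;1)}=e^{-|x|^2/2}E\{m(Y)e^{x^TY}\}. \tag{A.11}
$$
Let $R^*$ be the maximum of $R$ on $\operatorname{supp}\lambda$. Inequality (6) states that $R^*\ge e^{-J_p(\rho)}$.

If $0\in\operatorname{supp}\lambda$, then $R^*\ge R(0)\ge1$. In this case (6) holds, and it is strict when $\delta<2$.

Suppose that $0\notin\operatorname{supp}\lambda$, and define $A$ as in the preceding proof. Since $\delta\ge1$, the function $m$ is nondecreasing in $|x|$ and $A/m$ is decreasing. Therefore
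$$
A(x)\frac{m(y)}{m(x)}+A(y)\frac{m(x)}{m(y)}-A(x)-A(y)
=\Big\{\frac{A(x)}{m(x)}-\frac{A(y)}{m(y)}\Big\}\{m(y)-m(x)\}\ \ge\ 0 .
$$
Note that $e^{\rho|x|^2}=e^{|x|^2/2}/m(x)$. Using in turn (A.11), the last display, $EY=0$, Theorem 2 and (1), we obtain
$$
\begin{aligned}
R^*\,E\{A(X)e^{\rho|X|^2}\}
&\ge E\Big\{A(X)\frac{m(Y)}{m(X)}e^{X^TY}\Big\}\\
&\ge E\{A(X)e^{X^TY}\}\\
&=EA(X)+E\{A(X)\varphi(X^TY)\}\\
&\ge EA(X)+1=E\{A(X)\Phi_p(|X|^2)\}\\
&\ge e^{-J_p(\rho)}\,E\{A(X)e^{\rho|X|^2}\}.
\end{aligned}
$$
This proves (6).

Now let $\delta<2$ and suppose that equality holds. The last inequality forces $|X|^2=u_p(\rho)$ almost surely. Equality in Theorem 2 then forces $\lambda$ to be uniform on this sphere. Hence $\mu$ has the stated form.

Conversely, let $\mu$ be uniform on the sphere $|y|^2=\delta u$, where $u=u_p(\rho)$. At every point $y$ of this sphere,
$$
\frac{\delta^{p/2}P_\mu(y;\delta)}{P_\mu(0;1)}=e^{-\rho u}\Phi_p(u)=e^{-J_p(\rho)} .
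$$
Together with (6), this gives equality. ∎

*Proof of Theorem 5.* Proposition 1(b) and Theorem 4 show that $\Delta_\delta$ is at most (7). If $p\ge2$ and $\delta<2$, the inequality is strict, because a finitely supported measure cannot be uniform on a sphere. If $\delta\ge2$, a single observation attains (7).

Let $\delta<2$ and $u=u_p(\rho)$. Take the observations $\sqrt{\delta u}\,U_i$, $i=1,\dots,n$, where the $U_i$ are independent uniform unit vectors. For the weights of Proposition 1(c) and any unit vector $\omega$,
$$
P_w(\sqrt{\delta u}\,\omega;\delta)=\delta^{-p/2}e^{-\rho u}\,\frac1n\sum_{i=1}^ne^{u\,\omega^TU_i}.
$$
The strong law and equicontinuity show that, almost surely, the right side converges uniformly in $\omega$ to $\delta^{-p/2}e^{-J_p(\rho)}$. Proposition 1(c) gives the matching lower bound. ∎

*Proof of Corollary 6.* For $p\ge2$, the density of $T$ is $c_p(1-t^2)^{(p-3)/2}$, where $c_p\sim\{p/(2\pi)\}^{1/2}$. Let
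$$
K(a)=\max_{|t|<1}\{at+\tfrac12\log(1-t^2)\},
$$
with maximizer $t_a$. The second derivative in $t$ at this point is $-(1+t_a^2)/(1-t_a^2)^2$. Laplace's method gives, uniformly for $a\in[1/3,1]$,
$$
\log\Phi_p(ap)=pK(a)-\tfrac12\log(1-t_a^4)+o(1).
$$
The function $a/2-K(a)$ has its unique maximum $\frac12\log\frac43$ at $a=2/3$, where $t_a=1/2$. Since $ap/2-\log\Phi_p(ap)$ is concave in $a$, its maximizer converges to $2/3$. The uniform expansion then gives (8). ∎

*Proof of Proposition 7.* Take the weights of Proposition 1(b), and define $\lambda$ and $R$ as in (A.11), with $\delta=1$. Some support point $x$ has $\lambda$-mass at least $1/d$. Remove mass $1/d$ from it. Since $\lambda$ has mean zero, the normalized remainder has mean $-x/(d-1)$. With $u=|x|^2$, Jensen's inequality gives
$$
R(x)\ge e^{-u/2}\Big\{\frac1de^u+\frac{d-1}de^{-u/(d-1)}\Big\}. \tag{A.12}
$$
The right side is minimized at $u=(1-1/d)\log(d+1)$, where it equals $2(d+1)^{-(d+1)/(2d)}$. Proposition 1(b) now gives the upper bound.

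For the stated simplex, centered at the origin, the weights of Proposition 1(c) make $P_w(y_j;1)$ equal to this minimum at every vertex. Hence the bound is attained. ∎

*Proof of Corollary 8.* Write $P_j=P_w(y_j;1)$ at the maximizer of (9). Stationarity gives
$$
\frac{n_i}{nw_i}=\sum_jP_j^{\gamma-1}f_{y_j}(y_i;1).
$$
Multiplying by $w_i$ and summing shows that $\sum_jP_j^\gamma=1$. Thus $P_j\le1$, and Hölder's inequality gives $D:=\sum_jP_j^{\gamma-1}\le d^{1/\gamma}$.

The mixing measure with masses $P_j^{\gamma-1}/D$ has fitted values $n_i/(nDw_i)$. By (2) and Theorem 4, its loss per observation is at most
$$
\log\{D\sup_\theta P_w(\theta;1)\}\le\gamma^{-1}\log d+J_p(1/2).
$$
As observed in PBL (Theorem 2), one fixed-support EM step multiplies its $j$th mass by $DP_j$ and so produces $Q^\star_\gamma$. This step does not decrease the loglikelihood. ∎

*Proof of Theorem 9.* The upper bound follows from Theorem 5 and the monotonicity of the EM algorithm.

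For the lower bound, put $C=e^{J_{p-1}(1/2)}>1$ and $u=u_{p-1}(1/2)$. Fix $B\in(1,C)$, and choose $r>0$ with $e^{-r^2/2}\cosh(r^2)=B$. Let $U_1,\dots,U_N$ be independent uniform unit vectors in $\mathbb R^{p-1}$. The data consist of the origin and the $4N$ vectors
$$
(\pm r,\ \pm\sqrt u\,U_i),\qquad i=1,\dots,N,
$$
with all choices of signs. Thus $n=4N+1$ and the sample mean is zero.

Take the weights of Proposition 1(c). Then $P_w(\theta;1)$ is the sample average of $\exp(\theta^Ty-|\theta|^2/2)$, so $P_w(0;1)=1$. As in the proof of Theorem 5, almost surely and uniformly over unit vectors $\omega\in\mathbb R^{p-1}$,
$$
P_w\big((\pm r,\sqrt u\,\omega);1\big)\longrightarrow e^{-r^2/2}\cosh(r^2)\,e^{-u/2}\Phi_{p-1}(u)=B/C<1 .
$$
For large $N$, therefore, $P_w(y_j;1)<1$ at every nonzero observation. By (2), the point mass at the origin is the unique data-supported estimator. An EM iteration keeps zero masses at zero and moves a single component to the sample mean. Hence Step 2 never changes this estimator.

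Now consider the mixing measure with mass $1/2$ at each of $(\pm r,0)$. Its likelihood ratio against the point mass at the origin is $B$ at every nonzero observation and $e^{-r^2/2}$ at the origin. The loss per observation of Algorithm 1 is thus at least
$$
\frac{4N\log B-r^2/2}{4N+1}.
$$
Let $N\to\infty$, and then let $B\uparrow C$. ∎
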